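\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vor}{Vor}

\title[Invertibility of random circulant matrices of prime order]
{An exponential small ball inequality at the roots of unity and the invertibility of random circulant matrices of prime order}
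\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mathcal{C}_n$ be a circulant matrix of odd prime order $n$ whose first row consists of independent uniform signs. We prove that for every $\delta\in(0,1)$ its smallest singular value satisfies
\[
\P\big(s_n(\mathcal{C}_n)\le\eps\big)\le C\eps^{2-\delta}+Ce^{-cn}\qquad\text{for all }\eps\ge0,
\]
where $C,c>0$ depend only on $\delta$. This is an analogue of the Rudelson--Vershynin theorem for a matrix with only $n$ random entries. For composite orders an exponential error term is impossible. If the eigenvalue given by the row sum is left out, the bound holds for all non-constant iid real entries, without moment assumptions. It follows from a joint small ball inequality for the values of a Kac polynomial at arbitrarily many roots of unity of order $n$. We also deduce concentration with exponentially high probability for $|\det\mathcal{C}_n|^{1/n}$, and for the Mahler measure of a random $\pm1$ polynomial of any degree.
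\end{abstract}
\maketitle

\section{Introduction}

Since the work of Littlewood and Offord, a basic question in Probability has been how likely it is that a random sum $\sum_j\xi_jv_j$ falls in a small ball. The invertibility of random matrices depends on its answer. For an $n\times n$ matrix $A$ with iid sub-Gaussian entries of mean zero and variance one, Rudelson and Vershynin \cite{RV} proved that the smallest singular value satisfies
\begin{equation}\label{eq:RV}
\P\big(s_n(A)\le\eps n^{-1/2}\big)\le C\eps+e^{-cn}\qquad\text{for all }\eps\ge0.
\end{equation}
For random signs, Tikhomirov \cite{Tik} lowered the last term to $(1/2+\delta)^n$. In both proofs the vector $(v_j)$ is itself random, and this is used to show that it has no arithmetic structure down to an exponentially small scale.

In this paper we obtain bounds of this type for circulant matrices of prime order. Here $(v_j)$ is the deterministic list of the $n$-th roots of unity, so its arithmetic has to be understood directly.

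\subsection{Small values of random trigonometric polynomials}
Consider the Kac polynomial
\[
G_n(z)=\sum_{j=0}^{n-1}\xi_jz^j
\]
with iid real coefficients. If they have unit variance, the value of $G_n$ at a typical point of the unit circle is spread over a disc of radius about $\sqrt n$. One therefore expects it to lie in a given disc of radius $\eps$ with probability $\mathrm{O}(\eps^2/n)$. For discrete coefficients this fails once $\eps$ is below some exponentially small threshold. The question is whether it remains true down to an exponentially small scale.

Estimates at polynomial scales underlie the work of Konyagin and Schlag \cite{KS} on the minimum modulus of $G_n$. Cook and Nguyen \cite{CN} reached every scale $n^{-A}$, for sub-Gaussian coefficients and a fixed number of points that are not too close to roots of unity of small order. Drogin and Hern\'andez \cite{DH} proved local limit theorems at superpolynomially small scales under Diophantine conditions. For the analogous problem in a finite field there is a pigeonhole argument of Konyagin \cite{Kon}, used in \cite{BV}, whose range corresponds to $\log(1/\eps)$ of order about $\sqrt n$. The deterministic question of how small a non-zero sum of roots of unity can be is wide open; see \cite{Mye,Kal}.

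At general points of the circle, a uniform exponential estimate would solve a case of Lehmer's problem (Remark~\ref{rem:lehmer}). We show that at the roots of unity of prime order $n$ the exponential scale can nevertheless be reached. Theorem~\ref{thm:ball} bounds the probability that any number of these values lie in prescribed discs, with an almost optimal exponent and an error term $Ce^{-cn}$.

\subsection{Random circulant matrices}
The random circulant matrix $\mathcal{C}_n$ has entries $\xi_{l-j}$, with indices taken modulo $n$. It is normal, and its eigenvalues are $G_n(\omega^k)$ for $0\le k<n$, where $\omega=e^{2\pi i/n}$.

Meckes \cite{Mec} estimated the probability that $\mathcal{C}_n$ is singular when the entries are random signs. Barrera and Manrique \cite{BM} brought the least common denominator of Rudelson and Vershynin to this model. Under an anti-concentration hypothesis on the entries, and for all orders $n$, they obtained
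\[
\P\big(s_n(\mathcal{C}_n)\le n^{-\rho}\big)=\mathrm{O}(n^{-2\rho}),\qquad 0<\rho<1/4.
\]
Their paper is our starting point. Under a moment condition they later showed that $s_n(\mathcal{C}_n)$ converges to a Rayleigh law \cite{BM2}, and Manrique \cite{Man} proved that the rate of convergence is faster than any power of $1/\log n$. To our knowledge, no estimate for the lower tail with an exponential error term was known for discrete entries. Theorem~\ref{thm:main} provides one for prime $n$.

We do not bound the least common denominator, or the characteristic function at individual points. Instead, we express an integral of the characteristic function through the theta function of a lattice. The main step, Proposition~\ref{prop:info}, selects $\mathrm{O}(\log(1/\eps))$ of the roots of unity for which this lattice has almost no dense sublattice. Its proof uses two symmetries: the cyclic shift and the Galois group of $\Q(\omega)$.

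The selected set plays the role of an information set of a cyclic code, and averaging over its shifts is modelled on the usual way of counting words of low weight in such codes; see \cite{BaM}. To pass from sublattices to theta functions we use the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RSD}, and a variant that we obtain by their method.

Section~\ref{sec:results} contains the statements. The small ball inequality is proved in Section~\ref{sec:ball}. We apply it to the smallest singular value in Section~\ref{sec:sing}, and to the determinant and the Mahler measure in Section~\ref{sec:det}. Two auxiliary lemmas are proved in the appendix.

\section{Main results}\label{sec:results}

Throughout, $\xi$ is a real random variable that is not almost surely constant, and $\xi_0,\xi_1,\dots$ are independent copies of it. No moments are assumed unless stated. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the law of $\xi$ and, when it appears, on $\delta$.

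\subsection{Small ball inequality at the roots of unity}
Since $G_n(\omega^{n-k})$ is the complex conjugate of $G_n(\omega^k)$, only half of the non-trivial roots of unity need to be considered.

\begin{theorem}[Exponential small ball inequality]\label{thm:ball}
Let $\xi$ be non-constant and let $n$ be an odd prime.
\begin{enumerate}
\item[(i)] Let $\delta\in(0,1)$. For every $K\subset\{1,\dots,(n-1)/2\}$, all $z_k\in\C$ and all $\eps_k>0$,
\[
\P\Big(|G_n(\omega^k)-z_k|\le\eps_k\sqrt n\ \text{ for all }k\in K\Big)\le\prod_{k\in K}(C\eps_k)^{2-\delta}+Ce^{-cn}.
\]
\item[(ii)] For $1\le k\le n-1$, $z\in\C$ and $\eps\ge\exp(-cn/\log^3n)$,
\[
\P\big(|G_n(\omega^k)-z|\le\eps\big)\le C\eps^2/n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:lehmer}
Let $\alpha$ be an algebraic integer on the unit circle that is not a root of unity, and let $M(\alpha)$ be its Mahler measure. By a count of lattice points in the Minkowski embedding, the polynomials of degree less than $n$ with coefficients in $\{0,1\}$ take $\mathrm{O}_\alpha(n^{\deg\alpha}M(\alpha)^n)$ values at $\alpha$. If $\xi$ is the difference of two independent fair bits, the Cauchy--Schwarz inequality gives $\P(G_n(\alpha)=0)\ge M(\alpha)^{-n}e^{-\mathrm{o}(n)}$. So a version of (i) at all such points, with $c$ independent of $\alpha$, would imply Lehmer's conjecture for Salem numbers. This link is well known; see \cite{BV2}.
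\end{remark}

\subsection{Random circulant matrices}
The eigenvalue $G_n(1)=\xi_0+\dots+\xi_{n-1}$ is an ordinary random walk, and for some laws it vanishes with probability of order $n^{-1/2}$. We set it apart and write
\[
s_n^*(\mathcal{C}_n)=\min_{1\le k\le n-1}|G_n(\omega^k)|,\qquad\text{so that}\qquad s_n(\mathcal{C}_n)=\min\{|G_n(1)|,\,s_n^*(\mathcal{C}_n)\}.
\]
Our main result is part (i) of the next theorem.

\begin{theorem}\label{thm:main}
Let $\xi$ be non-constant and let $\delta\in(0,1)$. The following bounds hold for every odd prime $n$ and every $\eps\ge0$.
\begin{enumerate}
\item[(i)] $\P(s_n^*(\mathcal{C}_n)\le\eps)\le C\eps^{2-\delta}+Ce^{-cn}$.
\item[(ii)] $\P(s_n^*(\mathcal{C}_n)\le\eps)\le C\eps^{2}+C\exp(-cn/\log^3n)$.
\item[(iii)] If $\xi$ is integer-valued and $\beta=\max_x\P(\xi=x)$, then $\P(s_n^*(\mathcal{C}_n)\le\eps)\le C\eps^{c}+C(\beta+\delta)^n$.
\end{enumerate}
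\end{theorem}

A sum of an odd number of signs has modulus at least one, and the bounds are trivial for $\eps\ge1$. This gives the following analogues of \eqref{eq:RV} and of Tikhomirov's theorem.

\begin{corollary}
If $\xi$ is uniform on $\{-1,1\}$ and $n$ is an odd prime, the three bounds of Theorem~\ref{thm:main} hold for $s_n(\mathcal{C}_n)$, with $\beta=1/2$.
\end{corollary}

\begin{remark}
(a) Primality is necessary. Suppose that $n$ has a prime factor $p\le\sqrt n$ and that the entries are random signs. With probability at least $\exp(-C\sqrt n\log n)$, the sums of the $\xi_j$ over the $p$ residue classes modulo $p$ are all equal. In that case $G_n(e^{2\pi i/p})=0$.

(b) The exponent $2$ cannot be increased. Let $\xi$ be the difference of two iid variables with finite variance, and let $\eps\le 1$. Cutting a disc of radius $C\sqrt n$ into cells of diameter $\eps$ and applying the Cauchy--Schwarz inequality gives $\P(|G_n(\omega)|\le\eps)\ge c\eps^2/n$. For these laws and prime $n$, part (i) therefore yields
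\[
\log\P\big(s_n^*(\mathcal{C}_n)\le e^{-x}\big)=-(2+\mathrm{o}(1))x\qquad\text{if }x/\log n\to\infty\text{ and }x/n\to0.
\]

(c) The base $\beta$ in (iii) is optimal, because $s_n^*(\mathcal{C}_n)=0$ when all the entries are equal.

(d) We do not know whether (i) holds with $\delta=0$.
\end{remark}

\subsection{Determinant and Mahler measure}
A determinant can be small because of one extremely small eigenvalue, because of many moderately small ones, or for any intermediate reason. Theorem~\ref{thm:ball} covers all these possibilities at once. Let $\gamma$ be Euler's constant.

\begin{theorem}\label{thm:det}
Let $\xi$ be sub-Gaussian with mean zero and variance one, and let $\delta>0$. For every odd prime $n$,
\[
\P\left(\left|\frac1{n-1}\sum_{k=1}^{n-1}\log\frac{|G_n(\omega^k)|}{\sqrt n}+\frac\gamma2\right|>\delta\right)\le Ce^{-cn}.
\]
In particular, for random signs, $\P\big(\big|n^{-1/2}|\det\mathcal{C}_n|^{1/n}-e^{-\gamma/2}\big|>\delta\big)\le Ce^{-cn}$.
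\end{theorem}

The Mahler measure of $G_n$ is defined by $\log M(G_n)=\frac1{2\pi}\int_0^{2\pi}\log|G_n(e^{ix})|\ud x$. For random signs, Choi and Erd\'elyi \cite{CE} showed that the mean of $n^{-1/2}M(G_n)$ tends to $e^{-\gamma/2}$. In the next statement $n$ need not be prime.

\begin{corollary}\label{cor:mahler}
Let $\xi$ be uniform on $\{-1,1\}$ and let $\delta>0$. For every $n\ge1$,
\[
\P\big(|n^{-1/2}M(G_n)-e^{-\gamma/2}|>\delta\big)\le Ce^{-cn}.
\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:ball}. Exponential small ball inequality}\label{sec:ball}

A \emph{lattice} $\Lambda$ is a discrete subgroup of a Euclidean space. We write $\rk\Lambda$ for its rank and $\det\Lambda$ for its covolume in its span, with $\det\{0\}=1$. Its theta function is
\[
\theta(\Lambda)=\sum_{x\in\Lambda}e^{-\pi|x|^2}.
\]
A subgroup $M\subset\Lambda$ is \emph{primitive} if $M=\Lambda\cap M_\R$, where $M_\R$ is the real span of $M$. In that case $\Lambda/M$ denotes the projection of $\Lambda$ orthogonally to $M$. A lattice is \emph{stable} if its determinant is $1$ and all its subgroups have determinant at least $1$. For $\lambda\in\R$ put
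\[
\Delta_\lambda(\Lambda)=\max_{M\subset\Lambda}\big(-\log\det M-\lambda\rk M\big)\ge0 .
\]
This quantity is non-increasing in $\lambda$. It is small when $\Lambda$ has almost no dense sublattice. We use four standard facts; see \cite{Gra} and \cite[Section~2]{RSD}.

\begin{enumerate}
\item[(L1)] For subgroups $M,M'\subset\Lambda$ one has $\det(M+M')\det(M\cap M')\le\det M\det M'$.
\item[(L2)] There is a unique chain of primitive subgroups $0=\Lambda_0\subsetneq\Lambda_1\subsetneq\dots\subsetneq\Lambda_s=\Lambda$, the \emph{canonical filtration}, such that $\Lambda_l/\Lambda_{l-1}=e^{-\mu_l}\Gamma_l$ with $\Gamma_l$ stable and $\mu_1>\dots>\mu_s$. One has $\Delta_\lambda(\Lambda)=\sum_l(\mu_l-\lambda)_+\rk\Gamma_l$. The maximum is attained at the last $\Lambda_l$ with $\mu_l>\lambda$, or at $0$ if there is none.
\item[(L3)] An orthogonal sum of stable lattices is stable. A lattice that is the image of a stable lattice under a linear map of norm at most $1$ has determinant at most $1$.
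\item[(L4)] By Poisson summation, $\theta(\Lambda)\le\theta(M)\theta(\Lambda/M)$ for primitive $M$, and $\theta(e^{-x}\Lambda)\le e^{x\rk\Lambda}\theta(\Lambda)$ for $x\ge0$.
\end{enumerate}
By (L2)--(L4), the lattice $\Gamma=\bigoplus_l\Gamma_l$ is stable, has the same rank as $\Lambda$, and satisfies
\begin{equation}\label{eq:theta}
\theta(\sigma\Lambda)\le e^{\Delta_\lambda(\Lambda)}\,\theta(\sigma e^{-\lambda}\Gamma)\qquad\text{for all }\sigma>0,\ \lambda\in\R .
\end{equation}

The reverse Minkowski theorem \cite{RSD} states that every stable lattice $\Gamma$ of rank $d\ge1$ satisfies
\begin{equation}\label{eq:RM}
\theta(s\Gamma)\le3/2\qquad\text{for }s\ge10(\log d+2).
\end{equation}
To reach the exponential scale we need a statement for $s$ independent of $d$, and a weak one is enough. For recent work on the reverse Minkowski theorem itself, see \cite{LRR}.

\begin{lemma}\label{lem:RM}
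There are absolute constants $C_1,s_1$ such that $\theta(s\Gamma)\le\exp(C_1d/\sqrt s)$ for every stable lattice $\Gamma$ of rank $d$ and every $s\ge s_1$.
\end{lemma}

We index coordinates by $\Z_n=\Z/n\Z$, and let $R$ be the cyclic shift, $(Rx)_j=x_{j-1}$. The next lemma is where primality enters.

\begin{lemma}\label{lem:rank}
Let $n$ be prime and let $W$ be a rational subspace of dimension $r$ of $\{x\in\Q^n:\sum_jx_j=0\}$. If $g_1,\dots,g_m$ are independent and uniform in $\Z_n$, then
\[
\E\dim\big(R^{g_1}W+\dots+R^{g_m}W\big)\ge(n-1)\big(1-e^{-mr/(n-1)}\big).
\]
\end{lemma}

Both lemmas are proved in the appendix.

\subsection{Reduction to a lattice}
For $1\le k\le(n-1)/2$, let $\Pi_k$ be the orthogonal projection of $\R^n$ onto the plane spanned by the real and imaginary parts of $(\omega^{jk})_j$. Then $|\Pi_kx|=\sqrt{2/n}\,|\sum_jx_j\omega^{jk}|$.

Fix a non-empty set $K$, centres $z_k$ and radii $\eps_k\in(0,1]$. Let $P$ be the probability in Theorem~\ref{thm:ball}(i), and put
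\[
V=\bigoplus_{k\in K}\Pi_k\R^n,\qquad q=\dim V=2|K|,\qquad w(t)=\sum_{k\in K}\eps_k^2|\Pi_kt|^2,\qquad L=2\sum_{k\in K}\log\frac1{\eps_k}.
\]
We identify quadratic forms on $V$ with symmetric operators, so $\det w=e^{-2L}$. Both $V$ and $w$ are invariant under $R$, and $V$ is orthogonal to the constant vectors.

Let $\sigma\ge1$ be a parameter. For $S\subset\Z_n$ we give $V\times\R^S$ the Euclidean structure defined by
\[
E_S(t,y)=\sigma^{-2}w(t)+\sum_{j\in S}(t_j-y_j)^2,\qquad\text{and put}\qquad Q_S(t)=E_S(t,0).
\]
Let $\Lambda_S$ be the lattice $\Z^S$ with the quotient norm $\min_tE_S(t,y)^{1/2}$. For a subgroup $M\subset\Z^S$, take a basis of $M$ together with a basis of $V$ that is orthonormal in $\R^n$. Let $\vol_S(M)$ be the square root of their Gram determinant for $E_S$. Thus $\vol_S(M)=(\det Q_S)^{1/2}\det M$, where $\det M$ is computed in $\Lambda_S$. Define
\begin{align}
H(S)&=\frac12\log\frac{\det Q_S}{\det Q_\emptyset}=L+\frac12\log\det(\sigma^2Q_S),\label{eq:H}\\
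D_\lambda(S)&=\Delta_\lambda(\Lambda_S)-H(S)=\max_{M\subset\Z^S}\Big(\log\frac{\vol_\emptyset(0)}{\vol_S(M)}-\lambda\rk M\Big).\label{eq:D}
\end{align}
Note that $H(S)$ is non-decreasing in $S$ and that $D_\lambda(\emptyset)=0$.

\begin{lemma}\label{lem:red}
There are $C_0\ge1$ and $a\in(0,1]$, depending only on $\xi$, with the following property. If $\sigma^2|S|\le an$, then for some stable lattice $\Gamma$ of rank $|S|$ and all $\lambda$,
\[
P\le C_0^{\,q}\,e^{D_\lambda(S)}\,\theta(\sigma e^{-\lambda}\Gamma).
\]
\end{lemma}

\begin{proof}
We begin with the usual argument of Esseen and Hal\'asz, as in \cite{RV}. Let $\zeta=\xi_0-\xi_1$ and choose $b\ge1$ with $a:=\P(1/b\le|\zeta|\le b)>0$. Write $\langle x\rangle$ for the distance from $x$ to $\Z$. The function $\varphi(x)=\E e^{2\pi ix\xi}$ satisfies
\[
|\varphi(x)|\le e^{-(1-|\varphi(x)|^2)/2}=e^{-\E\sin^2(\pi x\zeta)}\le e^{-4\E\langle x\zeta\rangle^2}.
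\]
By Jensen's inequality,
\[
\prod_j|\varphi(t_j)|\le\E\Big[\exp\Big(-\pi a\sum_j\langle\zeta t_j\rangle^2\Big)\,\Big|\,1/b\le|\zeta|\le b\Big].
\]
Let $X=(\xi_j)_{j\in\Z_n}$. For a suitable $u\in V$, the event defining $P$ says that $|\Pi_k(X-u)|\le\sqrt2\,\eps_k$ for all $k\in K$. By Fourier inversion,
\[
P\le e^{\pi q}\,\E\exp\Big(-\pi\sum_{k\in K}\frac{|\Pi_k(X-u)|^2}{b^2\eps_k^2}\Big)\le e^{\pi q}b^qe^{-L}\int_Ve^{-\pi b^2w(t)}\prod_j|\varphi(t_j)|\ud t .
\]
We insert the previous bound and replace $t$ by $t/\zeta$. With $C_0=e^\pi b^2$ this gives
\[
P\le C_0^{\,q}e^{-L}\int_V\exp\Big(-\pi w(t)-\pi a\sum_{j\in\Z_n}\langle t_j\rangle^2\Big)\ud t .
\]
Since $\sigma^2|S|\le an$, we have
\[
a\sum_{j\in\Z_n}\langle t_j\rangle^2\ge\frac1n\sum_{g\in\Z_n}\sigma^2\sum_{j\in S}\langle(R^gt)_j\rangle^2 .
\]
By the convexity of the exponential and the $R$-invariance of $e^{-\pi w(t)}\ud t$, the last integral is at most
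\[
\int_V\exp\Big(-\pi w(t)-\pi\sigma^2\sum_{j\in S}\langle t_j\rangle^2\Big)\ud t\le\sum_{y\in\Z^S}\int_Ve^{-\pi\sigma^2E_S(t,y)}\ud t=\frac{\theta(\sigma\Lambda_S)}{\det(\sigma^2Q_S)^{1/2}} .
\]
The lemma now follows from \eqref{eq:H} and \eqref{eq:theta}.
\end{proof}

\subsection{Choice of the coordinates}
We look for a small set $S$ with $H(S)$ close to $L$ and $\Delta_\lambda(\Lambda_S)$ small. We first describe the effect of adding one coordinate $j\notin S$. Let $U$ be a subgroup of $\Z^{S\cup\{j\}}$ and let $U'$ be its projection to $\Z^S$. There are two possibilities.

\begin{enumerate}
\item[(A)] The projection has a non-zero kernel. The kernel is generated by an integer multiple of the $j$-th unit vector, which has length at least $1$. Minimizing $E_{S\cup\{j\}}$ over $y_j\in\R$ gives $E_S$. Hence $\rk U=\rk U'+1$ and $\vol_{S\cup\{j\}}(U)\ge\vol_S(U')$.
\item[(B)] The group $U$ is the graph of a homomorphism $y_j\colon U'\to\Z$. Let $\|\ell_j\|$ be the norm of the linear functional $\ell_j=t_j-y_j$ on $(V\times U'_\R,E_S)$. The Gram matrix changes by a term of rank one, so
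\[
\vol_{S\cup\{j\}}(U)^2=\big(1+\|\ell_j\|^2\big)\vol_S(U')^2 .
\]
\end{enumerate}
In particular, by \eqref{eq:D}, $D_\lambda(S)$ is non-increasing in $S$ when $\lambda\ge0$. Therefore
\begin{equation}\label{eq:trivial}
\Delta_\lambda(\Lambda_S)\le H(S)\qquad\text{for }\lambda\ge0 .
\end{equation}
This can be improved greatly when no single coordinate lowers $D_\lambda$ by much.

\begin{proposition}\label{prop:info}
Let $n$ be an odd prime, let $\lambda\ge5$, and let $1/\eta\ge4$ be an integer. Suppose that $H(S)\le n/8$ and
\begin{equation}\label{eq:local}
D_\lambda(S\cup\{j\})\ge D_\lambda(S)-\eta\qquad\text{for all }j\notin S.
\end{equation}
Then
\[
\Delta_{\lambda+2\eta}(\Lambda_S)\le4\eta H(S)+2q\qquad\text{and}\qquad\tr Q_S^{-1}\le q+3\eta n .
\]
\end{proposition}

\begin{proof}
Put $\lambda'=\lambda+2\eta$ and $\Delta=\Delta_{\lambda'}(\Lambda_S)$. Let $0=W_0\subsetneq\dots\subsetneq W_s=W$ be the part of the canonical filtration of $\Lambda_S$ with slopes $\mu_l>\lambda'$. Write $r_l=\rk W_l$ and $r=\rk W$, and set $\mu_{s+1}=\lambda'$. By (L2), $W$ attains $\Delta$, and
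\begin{equation}\label{eq:abel}
\Delta=\sum_{l=1}^s(\mu_l-\mu_{l+1})r_l .
\end{equation}
We will extend $W$ to all $n$ coordinates and add up several of its shifts. The sum is a dense lattice of much larger rank, while integrality bounds its determinant from below.

\medskip
\noindent\textbf{Claim 1.} \emph{For each $j\notin S$ there is a homomorphism $y_j\colon W\to\Z$ such that $\ell_j=t_j-y_j$ satisfies $\|\ell_j\|^2\le3\eta$ on $(V\times W_\R,E_S)$.}

\smallskip
Write $\phi(M)=-\log\det M-\lambda\rk M$ for $M\subset\Lambda_S$. Let $U$ attain the maximum defining $D_\lambda(S\cup\{j\})$. In case (A) we would have $D_\lambda(S\cup\{j\})\le D_\lambda(S)-\lambda$, contradicting \eqref{eq:local}. So (B) holds, and \eqref{eq:local} reads
\[
\phi(U')-\tfrac12\log\big(1+\|\ell_j\|^2\big)\ge\max\phi-\eta .
\]
Thus $\|\ell_j\|^2\le e^{2\eta}-1\le3\eta$ on $V\times U'_\R$, and $\phi(U')\ge\max\phi-\eta$. Since $\eta<\log2$, the subgroup $U'$ is primitive.

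It remains to show that $W\subset U'$. By (L1),
\[
\phi(U'\cap W)\ge\phi(W)+\phi(U')-\phi(U'+W)\ge\phi(W)-\eta .
\]
On the other hand $W$ maximizes $\phi-2\eta\rk$, so
\[
\phi(U'\cap W)\le\phi(W)-2\eta\big(r-\rk(U'\cap W)\big).
\]
Ranks are integers, so $\rk(U'\cap W)=r$. As $U'$ is primitive, $W\subset U'$. This proves Claim~1.

\medskip
Using the coordinates given by Claim~1, we regard $W$ as a subgroup of $\Z^n$. We keep the norm $E_S^{1/2}$ on $\mathcal{H}=V\times W_\R$. The functional $\ell_j=t_j-y_j$ is now defined on $\mathcal{H}$ for every $j\in\Z_n$. Since $\sum_{j\in S}\ell_j^2\le E_S$ and $\dim\mathcal{H}=q+r$,
\begin{equation}\label{eq:lev}
\|\ell_j\|\le1\ \text{ for all }j,\qquad\sum_{j\in S}\|\ell_j\|^2\le q+r,\qquad\|\ell_j\|^2\le3\eta\ \text{ for }j\notin S .
\end{equation}

Restrict for a moment to $V\times\{0\}$, which has dimension $q$. The sum over $j\in\Z_n$ of the squared norms of the functionals $t_j$ on $(V,Q_S)$ equals $\tr Q_S^{-1}$. The indices in $S$ contribute at most $q$, and the others at most $3\eta n$. This proves the second assertion. For the first we may assume $r\ge1$.

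Let $m\ge1$ be an integer with $m\eta\le1$ and $mr\le n$. Take $g_1,\dots,g_m$ independent and uniform in $\Z_n$, and put
\[
\widetilde W=\sum_{i=1}^mR^{g_i}W\subset\Z^n,\qquad\rho_l=\rk\sum_{i=1}^mR^{g_i}W_l,\qquad\rho=\rho_s=\rk\widetilde W .
\]

\noindent\textbf{Claim 2.} \emph{$\E\rho_l\ge mr_l/4$ for $1\le l\le s$.}

\smallskip
Let $r_l'\ge r_l-1$ be the rank of the projection of $W_l$ onto the hyperplane $\sum_jx_j=0$. Suppose that $r_l'=0$. Then $W_l$ is generated by a non-zero constant integer vector $y$. For each $t\in V$ we have $|\sum_j\ell_j(t,y)|\ge n$, so $E_S(t,y)\ge1$ by \eqref{eq:lev}. This gives $\det W_l\ge1$, which is impossible because the slopes are positive.

Hence $r_l'\ge r_l/2$. Now apply Lemma~\ref{lem:rank}, noting that $mr_l'/(n-1)\le3/2$ and that $1-e^{-x}\ge x/2$ on $[0,3/2]$. This proves Claim~2.

\medskip
Let $\mathcal{H}^m$ be the orthogonal sum of $m$ copies of $\mathcal{H}$. We give $\widetilde{\mathcal{H}}=V\times\widetilde W_\R$ the quotient norm induced by the surjection
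\[
\mathcal{H}^m\to\widetilde{\mathcal{H}},\qquad(t^i,y^i)_{i\le m}\mapsto\Big(\sum_iR^{g_i}t^i,\ \sum_iR^{g_i}y^i\Big).
\]
Let $\widetilde Q$ be the restriction of the squared norm to $V\times\{0\}$. We compute $\det\widetilde W$ for the quotient norm modulo $V$.

\medskip
\noindent\textbf{Claim 3.} \emph{$-\log\det\widetilde W\ge\lambda'\rho+\sum_{l=1}^s(\mu_l-\mu_{l+1})\rho_l$.}

\smallskip
Build $\widetilde W$ by adding the subgroups $R^{g_i}W_l$ one at a time, first all those with $l=1$, then all those with $l=2$, and so on. Consider a step from $M$ to $M'=M+R^{g_i}W_l$. The map $R^{g_i}\colon W_\R\to\widetilde W_\R$ has norm at most $1$, and $M\supset R^{g_i}W_{l-1}$. So the projection of $M'$ orthogonally to $M$ is a lattice that is the image of $W_l/W_{l-1}$ under a map of norm at most $1$. By (L3),
\[
\det M'\le e^{-\mu_l(\rk M'-\rk M)}\det M .
\]
Multiplying over all steps gives $-\log\det\widetilde W\ge\sum_l\mu_l(\rho_l-\rho_{l-1})$, where $\rho_0=0$. Summation by parts proves Claim~3.

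\medskip
\noindent\textbf{Claim 4.} \emph{$-\log\det\widetilde W\le H(S)+\frac12(3\rho+mq+mr)$.}

\smallskip
Choose $B\subset\Z_n$ with $|B|=\rho$ such that $y\mapsto(y_j)_{j\in B}$ is injective on $\widetilde W$. Write $Q_\emptyset=\psi_1^2+\dots+\psi_q^2$ with linear forms $\psi_\nu$ on $V$. On $\widetilde{\mathcal{H}}$ consider the $q+\rho$ functionals
\[
\psi_1(t),\dots,\psi_q(t)\qquad\text{and}\qquad\tilde\ell_j=t_j-y_j\quad(j\in B).
\]
The norm of a functional on $\widetilde{\mathcal{H}}$ equals the norm of its pull-back to $\mathcal{H}^m$. The form $Q_\emptyset$ is $R$-invariant and $Q_\emptyset(t)\le E_S(t,y)$, so $\|\psi_\nu\|^2\le m$. Moreover, by \eqref{eq:lev},
\begin{equation}\label{eq:sumlev}
\sum_{j\in B}\|\tilde\ell_j\|^2=\sum_{i=1}^m\sum_{j\in B}\|\ell_{j-g_i}\|^2\le m(3\eta\rho+q+r)\le3\rho+mq+mr .
\end{equation}

Evaluate these functionals on a basis of $V$ that is orthonormal in $\R^n$, together with a basis of $\widetilde W$. The resulting matrix is block triangular, and its determinant is $(\det Q_\emptyset)^{1/2}$ times a non-zero integer. Hadamard's inequality gives
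\begin{equation}\label{eq:had}
(\det Q_\emptyset)^{1/2}\le(\det\widetilde Q)^{1/2}\,\det\widetilde W\cdot m^{q/2}\prod_{j\in B}\|\tilde\ell_j\| .
\end{equation}
Next, $\widetilde Q(t)\le\min\{\sum_iQ_S(t^i):\sum_iR^{g_i}t^i=t\}$, and the form on the right is $(\sum_iR^{g_i}Q_S^{-1}R^{-g_i})^{-1}$. By the concavity of $\log\det$, it follows that $\det\widetilde Q\le m^{-q}\det Q_S$. Substituting in \eqref{eq:had} gives
\[
-\log\det\widetilde W\le H(S)+\sum_{j\in B}\log\|\tilde\ell_j\|.
\]
Claim~4 follows from \eqref{eq:sumlev} and $\log x\le x^2/2$.

\medskip
We now compare Claims 3 and 4 and take expectations. By Claim~2 and \eqref{eq:abel},
\[
\Big(\lambda'-\frac32\Big)\frac{mr}4+\frac{m\Delta}4\le H(S)+\frac{mq}2+\frac{mr}2 .
\]
Since $\lambda'\ge5$, this implies
\[
r+\Delta\le\frac{4H(S)}m+2q .
\]
If $r\le\eta n$, take $m=1/\eta$, which gives the assertion. Otherwise take $m=\lfloor n/r\rfloor\ge n/(2r)$. Then $4H(S)/m\le r$, so $\Delta\le2q$.
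\end{proof}

\subsection{Proof of part (i)}
Fix $\eta\le\delta/20$ with $1/\eta$ an integer. We claim that there are $\eps_0\in(0,1/e]$ and $c_0\in(0,1/16]$, depending only on $\eta$ and $\xi$, such that
\begin{equation}\label{eq:core}
P\le e^{-(1-10\eta)L}\qquad\text{if all }\eps_k\le\eps_0\text{ and }L\le c_0n .
\end{equation}
Under these conditions $L/q\ge\log(1/\eps_0)\ge1$. Take
\[
\sigma^2=\frac{a\eta n}{2L}\ge\frac{a\eta}{2c_0},
\]
which is as large as we wish if $c_0$ is small. Let $S$ minimize $D_5(S)+\eta|S|$ over all subsets of $\Z_n$. Then \eqref{eq:local} holds with $\lambda=5$. Comparison with the empty set gives $\eta|S|\le-D_5(S)\le H(S)$.

Each form $t_j^2$ has trace $q/n$ on $V$, and $\tr w\le q$. Therefore
\[
H(S)\le L+\tfrac12\big(\tr(\sigma^2Q_S)-q\big)\le L+\frac{\sigma^2|S|q}{2n}\le L+\frac{\eta|S|}4\le L+\frac{H(S)}4 .
\]
It follows that $H(S)\le2L\le n/8$, that $|S|\le2L/\eta$, and that $\sigma^2|S|\le an$. Proposition~\ref{prop:info} now gives
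\[
\Delta_6(\Lambda_S)\le8\eta L+2q,\qquad\tr\big((\sigma^2Q_S)^{-1}\big)\le q+\frac{6L}a\le\frac{7L}a .
\]
By the inequality of arithmetic and geometric means, $H(S)\ge L-\frac q2\log\frac{7L}{aq}$. Lemma~\ref{lem:red} with $\lambda=6$ and Lemma~\ref{lem:RM} yield
\[
\log P\le-L+8\eta L+q\Big(\log C_0+2+\frac12\log\frac{7L}{aq}\Big)+\frac{2e^3C_1L}{\eta\sqrt\sigma}.
\]
The third term is at most $\eta L$ if $\eps_0$ is small enough. The fourth is at most $\eta L$ if $c_0$ is small enough. This proves \eqref{eq:core}.

Now let the radii be arbitrary, and take $C\ge1/\eps_0$. An index with $\eps_k>\eps_0$ contributes a factor at least $1$ to the product in (i), so we may delete it from $K$. If no index is left, there is nothing to prove. If $L\le c_0n$, then \eqref{eq:core} gives $P\le\prod_k\eps_k^{2-\delta}$.

Suppose finally that $L>c_0n$. We increase the radii continuously, one at a time, and delete an index when its radius reaches $\eps_0$. This can only increase $P$, and the jumps of $L$ have size $2\log(1/\eps_0)$. We stop as soon as $L\le c_0n$. At that point \eqref{eq:core} gives $P\le\eps_0^{-1}e^{-c_0n/2}$. \qed

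\subsection{Proof of part (ii)}
We may assume that $n$ is large and $k\le(n-1)/2$. Put $\eps_*=\exp(-cn/\log^3n)$, with $c$ to be chosen. A disc of radius $\eps\ge\eps_*$ is covered by $\mathrm{O}(\eps^2/\eps_*^2)$ discs of radius $\eps_*$, so it suffices to treat $\eps=\eps_*$. Thus $K=\{k\}$, $q=2$ and $\eps_k=\eps_*/\sqrt n$. We have $L=2cn/\log^3n+\log n$, and we must prove $P\le Ce^{-L}$.

Take $\sigma=10e^6(\log n+2)$ and a set $A\subset\Z_n$ of size $\lfloor an/(4\sigma^2)\rfloor$. Choose $g$ such that $\omega^{gk}$ has argument in $[\pi/3,2\pi/3]$, and put $S_1=A\cup(A+g)$. On $V$ we have $t_j^2+t_{j+g}^2\ge|t|^2/n$, so $Q_{S_1}(t)\ge|A||t|^2/(2n)$. By \eqref{eq:H}, every $S\supset S_1$ satisfies
\begin{equation}\label{eq:Hrange}
L-C\le H(S)\le L+\log(1+\sigma^2)\le2L\le n/8 .
\end{equation}

We apply Proposition~\ref{prop:info} repeatedly, halving $\eta$ each time. Let $\eta_i=2^{-i}$ and define $I$ by $L\le2^I<2L$. Put $\lambda_2=5$ and $\lambda_{i+1}=\lambda_i+2\eta_i$ for $i\ge2$, so that all $\lambda_i<6$. For $2\le i\le I$, let $S_i$ minimize $D_{\lambda_i}(S)+\eta_i|S|$ over all $S\supset S_{i-1}$. Then
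\begin{equation}\label{eq:iter}
\Delta_{\lambda_{i+1}}(\Lambda_{S_i})\le8\eta_iL+4\qquad\text{for }1\le i\le I .
\end{equation}
For $i=1$ this follows from \eqref{eq:trivial}, and for $i\ge2$ from Proposition~\ref{prop:info}. By the minimality of $S_i$,
\[
\eta_i\big(|S_i|-|S_{i-1}|\big)\le D_{\lambda_i}(S_{i-1})-D_{\lambda_i}(S_i)\le16\eta_iL+4+H(S_i)-H(S_{i-1}).
\]
We divide by $\eta_i$, use $1/\eta_i<2L$, and sum over $i$. With \eqref{eq:Hrange} this gives
\[
|S_I|\le|S_1|+24LI+2L\big(H(S_I)-H(S_1)\big)\le\frac{an}{2\sigma^2}+CL\log n\le\frac{an}{\sigma^2},
\]
provided $c$ is small enough. By \eqref{eq:iter} and \eqref{eq:Hrange}, $D_6(S_I)\le12-L+C$. Lemma~\ref{lem:red} and \eqref{eq:RM} give $P\le Ce^{-L}$. \qed

\section{Proof of Theorem~\ref{thm:main}. Lower tail of the smallest singular value}\label{sec:sing}

We may assume $0<\eps\le1$. Let $\eps_*=\exp(-cn/\log^3n)$ be the threshold in Theorem~\ref{thm:ball}(ii).

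\medskip
\noindent\textbf{Parts (i) and (ii).} If $\eps\ge\eps_*$, Theorem~\ref{thm:ball}(ii) and a union bound over $k$ give $\P(s_n^*(\mathcal{C}_n)\le\eps)\le C\eps^2$. By monotonicity in $\eps$ this proves (ii). It also proves (i) in this range.

If $\eps<\eps_*$, we apply Theorem~\ref{thm:ball}(i) to each single index $k$, with $\delta/2$ in place of $\delta$. We obtain
\[
\P(s_n^*(\mathcal{C}_n)\le\eps)\le Cn\eps^{2-\delta/2}+Cne^{-cn}.
\]
Since $n\eps_*^{\delta/2}$ is bounded, (i) follows.

\medskip
\noindent\textbf{Part (iii).} Fix an integer $b\ge1$ with $\P(|\xi|>b)\le\delta/4$. Fix $\delta'>0$ with $e^{\delta'}(\beta+\delta/4)\le\beta+\delta/2$. We claim that there is a constant $A$ such that, for all $1\le k\le(n-1)/2$ and $z\in\C$,
\begin{equation}\label{eq:count}
\#\Big\{x\in\Z^n\cap[-b,b]^n:\ \Big|\sum_jx_j\omega^{jk}-z\Big|\le e^{-An}\Big\}\le(2b+1)e^{\delta'n}.
\end{equation}

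Let $\Lambda$ be the projection of $\Z^n$ onto the hyperplane $\sum_jx_j=0$, with the squared norm $|x|^2+e^{2An}|\Pi_kx|^2$. Its determinant is $(1+e^{2An})/\sqrt n$. The shift $R$ is an isometry of $\Lambda$, so it preserves the canonical filtration. The polynomial $1+x+\dots+x^{n-1}$ is irreducible over $\Q$, so the hyperplane has no proper non-zero rational subspace invariant under $R$. The filtration is therefore trivial. That is, $\Lambda=s\Gamma$ with $\Gamma$ stable and $s\ge e^{2A}/2$.

The difference of two points counted in \eqref{eq:count} projects to a vector of $\Lambda$ of squared norm at most $5b^2n$. By Lemma~\ref{lem:RM}, if $A$ is large, the number of such vectors is at most
\[
e^{5\pi b^2n/s}\,\theta(\sqrt s\,\Gamma)\le\exp\big(5\pi b^2n/s+C_1n/s^{1/4}\big)\le e^{\delta'n}.
\]
At most $2b+1$ integer points of the cube have the same projection. This proves \eqref{eq:count}.

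Now sum over the set $J=\{j:|\xi_j|>b\}$ and over the values of the $\xi_j$ with $j\in J$, and apply \eqref{eq:count} to the remaining coordinates. We get
\[
\P\big(|G_n(\omega^k)|\le e^{-An}\big)\le(2b+1)e^{\delta'n}\sum_{J\subset\Z_n}(\delta/4)^{|J|}\beta^{n-|J|}\le(2b+1)(\beta+\delta/2)^n .
\]
A union bound over $k$ proves (iii) for $\eps\le e^{-An}$. For $\eps>e^{-An}$ it follows from (i), because $e^{-cn}\le\eps^{c/A}$. \qed

\section{Proofs of Theorem~\ref{thm:det} and Corollary~\ref{cor:mahler}. Determinant and Mahler measure}\label{sec:det}

We prove a slightly more general estimate. Let $\xi$ be as in Theorem~\ref{thm:det}. Fix an integer $B\ge1$, on which the constants may now depend. Let $p$ be an odd prime with $n\le p\le Bn$. Put $m=(p-1)/2$ and $Z_k=n^{-1/2}G_n(e^{2\pi ik/p})$. We show that for every $\delta>0$,
\begin{equation}\label{eq:gen}
\P\Big(\Big|\frac1m\sum_{k=1}^m\log|Z_k|+\frac\gamma2\Big|>3\delta\Big)\le Ce^{-cn}.
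\end{equation}
The case $p=n$ is the first assertion of Theorem~\ref{thm:det}. The second assertion follows because $1\le|G_n(1)|\le n$ for random signs and odd $n$.

It suffices to treat small $\delta$ and large $n$. For $\tau\in(0,1)$ write
\[
\log|z|=f_\tau(z)-\log_+(\tau/|z|),\qquad f_\tau(z)=\log\max\{|z|,\tau\}.
\]

\noindent\textbf{Step 1. The small values.} The polynomial $G_{Bn}(z)$ equals $\sum_{i<B}z^{in}G^{(i)}(z)$, where the $G^{(i)}$ are independent copies of $G_n$. If all of them have modulus at most $\eps_k\sqrt n$ at $e^{2\pi ik/p}$, then $G_{Bn}$ has modulus at most $B\eps_k\sqrt p$ there. Condition on the coefficients $\xi_j$ with $j\ge p$, and apply Theorem~\ref{thm:ball}(i) for the prime $p$, with exponent $3/2$. Taking $B$-th roots gives
\begin{equation}\label{eq:joint}
\P\big(|Z_k|\le\eps_k\text{ for all }k\in K\big)\le\prod_{k\in K}(C\eps_k)^\kappa+Ce^{-c_1m}
\end{equation}
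for all $K\subset\{1,\dots,m\}$. Here $\kappa=3/(2B)$, and $C,c_1$ do not depend on $\delta$.

Suppose that $\sum_k\log_+(\tau/|Z_k|)\ge\delta m$. Then there are integers $h_k\ge0$ with $\sum_kh_k=\lceil\delta m\rceil$ such that $|Z_k|\le\tau e^{1-h_k}$ whenever $h_k\ge1$. If $\delta$ is small, there are at most $Ce^{c_1m/2}$ vectors $h=(h_k)$ with this sum. Hence, by \eqref{eq:joint},
\begin{align*}
\P\Big(\sum_k\log_+\frac\tau{|Z_k|}\ge\delta m\Big)&\le\sum_h\prod_{k:\,h_k\ge1}\big(C\tau e^{1-h_k}\big)^\kappa+Ce^{-c_1m/2}\\
&\le e^{-\kappa\delta m/2}\Big(1+(Ce\tau)^\kappa\sum_{i\ge1}e^{-\kappa i/2}\Big)^m+Ce^{-c_1m/2}.
\end{align*}
This is at most $Ce^{-cn}$ if $\tau$ is small.

Let $Z$ be a standard complex Gaussian variable, so that $\E\log|Z|=-\gamma/2$. We fix $\tau$ small enough that, in addition, $|\E f_\tau(Z)+\gamma/2|\le\delta/2$.

\medskip
\noindent\textbf{Step 2. The truncated sum.} Let $F=\frac1m\sum_kf_\tau(Z_k)$, regarded as a function of $X=(\xi_0,\dots,\xi_{n-1})$. By the central limit theorem, $Z_k$ converges in law to $Z$, uniformly for $k/p$ in compact subsets of $(0,1/2)$. Also $\E|Z_k|^2=1$ for all $k$. Hence $|\E F+\gamma/2|\le\delta$ for large $n$.

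As in \cite{GZ}, we write $F$ as a difference of convex functions. Both $f_1(z)=\log\tau+(|z|-\tau)_+/\tau$ and $f_1-f_\tau$ are convex and $(1/\tau)$-Lipschitz on $\C$. By Parseval's identity, $\sum_k|Z_k|^2\le B|X|^2$. So $F$ is a difference of two convex functions of $X$ with Lipschitz constant $C/\sqrt n$.

Let $X'$ be obtained from $X$ by replacing the entries of modulus greater than $b$ by $0$. Choose $\alpha>0$ with $\E e^{\alpha\xi^2}<\infty$. Given $\delta'>0$, for $b$ large enough we have $\E|X-X'|\le\delta'\sqrt n$ and
\[
\P\big(|X-X'|>\delta'\sqrt n\big)\le e^{-\alpha\delta'^2n}\big(\E e^{\alpha\xi^2\mathbf{1}_{\{|\xi|>b\}}}\big)^n\le e^{-cn}.
\]
Talagrand's inequality \cite{Tal} says that a convex $1$-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean by more than $x$ with probability at most $Ce^{-cx^2/b^2}$. We apply it to the two convex parts of $F(X')$ and take $\delta'$ small. This gives $\P(|F-\E F|>\delta)\le Ce^{-cn}$. Together with Step~1, this proves \eqref{eq:gen}. \qed

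\begin{proof}[Proof of Corollary~\ref{cor:mahler}]
We have
\[
\log\big(n^{-1/2}M(G_n)\big)\le\frac1{2\pi}\int_0^{2\pi}f_\tau\big(n^{-1/2}G_n(e^{ix})\big)\ud x .
\]
Step~2 applies to this integral exactly as it does to $F$, and gives the upper deviation bound.

For the lower bound, write $G_n(z)=(z-1)^rT(z)$ with $T\in\Z[z]$ and $T(1)\ne0$. Then $|T(1)|\ge1$ and $M(T)=M(G_n)$. For $\pm1$ polynomials, $r=\mathrm{O}(\sqrt n)$ by \cite{BEK}. Let $B\ge2$ and choose a prime $p\in[Bn/2,Bn]$. With $\alpha$ running over the roots of $T$,
\[
\prod_{k=1}^{p-1}\big|G_n(e^{2\pi ik/p})\big|\le p^r\prod_{k=0}^{p-1}\big|T(e^{2\pi ik/p})\big|=p^r\prod_\alpha|\alpha^p-1|\le p^r2^nM(G_n)^p .
\]
Therefore
\[
\log\big(n^{-1/2}M(G_n)\big)\ge\frac{p-1}p\cdot\frac1m\sum_{k=1}^m\log|Z_k|-\frac{2\log2}B-\mathrm{o}(1).
\]
Take $B$ large and apply \eqref{eq:gen}.
\end{proof}

\appendix
\section{Proofs of Lemma~\ref{lem:RM} and Lemma~\ref{lem:rank}}

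\begin{proof}[Proof of Lemma~\ref{lem:RM}]
We follow the variational argument of Regev and Stephens-Davidowitz \cite{RSD}, using Pisier's regular ellipsoids in place of the $\ell\ell^*$ theorem. Let $\nu$ be the measure with density $e^{-\pi|x|^2}$ on $\R^d$. Let $\mathcal{K}$ be an origin-symmetric convex body. We need two results.
\begin{itemize}
\item (Pisier \cite{Pis}.) There is a centred ellipsoid $\mathcal{E}$ with the following property. For every $u\ge1$, at most $e^{Cd/u}$ translates of $u\mathcal{E}$ cover $\mathcal{K}$, and at most $e^{Cd/u}$ translates of $u\mathcal{K}$ cover $\mathcal{E}$. The constant $C$ is absolute.
\item (Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}.) For every symmetric matrix $Y$, the function $\tau\mapsto\log\nu(e^{\tau Y}\mathcal{K})$ is concave.
\end{itemize}

Suppose that $\mathcal{K}$ has volume $1$. After applying an element of $\mathrm{SL}_d(\R)$, we may assume that $\mathcal{E}$ is a ball. Its volume is at least $e^{-Cd}$, so its radius is at least $c\sqrt d$. By Markov's inequality, $\nu(\sqrt s\,\mathcal{E})\ge1-C/s$. The ball $\sqrt s\,\mathcal{E}$ is covered by $e^{Cd/\sqrt s}$ translates of $s\mathcal{K}$. By Anderson's inequality, none of them has larger measure than $s\mathcal{K}$. Thus, for suitable absolute constants,
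\begin{equation}\label{eq:pos}
\sup_{A\in\mathrm{SL}_d(\R)}\nu(sA\mathcal{K})\ge e^{-C_1d/\sqrt s}\qquad\text{for }s\ge s_1 .
\end{equation}

Let $\Vor\Gamma$ be the Voronoi cell of $\Gamma$ and put $f(\Gamma)=\nu(s\Vor\Gamma)$. By symmetry, $\nu(x+s\Vor\Gamma)\ge e^{-\pi|x|^2}f(\Gamma)$. Summing over $x\in s\Gamma$ gives $\theta(s\Gamma)f(\Gamma)\le1$. So it suffices to prove, by induction on $d$, that $f(\Gamma)\ge e^{-C_1d/\sqrt s}$ for stable $\Gamma$.

For $A\in\mathrm{SL}_d(\R)$ and any fundamental domain $\Omega$ of $\Gamma$,
\begin{equation}\label{eq:vor}
f(A\Gamma)=s^d\int_\Omega\max_{y\in\Gamma}e^{-\pi s^2|A(x-y)|^2}\ud x .
\end{equation}
In particular $f$ is continuous, and $f(\Gamma)\ge\nu(s\Omega)$. By Mahler's criterion the stable lattices of rank $d$ form a compact set. We may therefore assume that $\Gamma$ minimizes $f$ on this set.

\emph{Case 1: some subgroup $M$ with $0<\rk M<d$ has determinant $1$.} Then $M$ is primitive, and both $M$ and $\Gamma/M$ are stable. The product $\Vor M\times\Vor(\Gamma/M)$ is a fundamental domain of $\Gamma$. Hence $f(\Gamma)\ge f(M)f(\Gamma/M)$, and the induction hypothesis applies.

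\emph{Case 2: there is no such subgroup.} This includes $d=1$. Only finitely many subgroups have determinant at most $2$, so $A\Gamma$ is stable for all $A\in\mathrm{SL}_d(\R)$ near the identity. Let $Y$ be symmetric with trace zero, and use \eqref{eq:vor} with $A=e^{\tau Y}$ and $\Omega=\Vor\Gamma$. The integrand is uniformly Lipschitz in $\tau$. For $x$ in the interior of $\Omega$ and $\tau$ small, the maximum is attained at $y=0$. By dominated convergence, $f(e^{\tau Y}\Gamma)$ and $\nu(se^{\tau Y}\Vor\Gamma)$ have the same derivative at $\tau=0$. By minimality this derivative vanishes.

The second function is log-concave, so $\nu(se^Y\Vor\Gamma)\le f(\Gamma)$. By the polar decomposition, $f(\Gamma)=\sup_A\nu(sA\Vor\Gamma)$. Now apply \eqref{eq:pos}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We may assume $r\ge1$. It is enough to show that for every subspace $U$ of the hyperplane, and for uniform $g\in\Z_n$,
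\begin{equation}\label{eq:cap}
\E\dim(U\cap R^gW)\le\frac{r\dim U}{n-1}.
\end{equation}
Indeed, \eqref{eq:cap} says that the expected codimension of $U+R^gW$ in the hyperplane is at most $1-r/(n-1)$ times that of $U$. The lemma then follows by iteration.

Identify the complexified hyperplane with $\C^{n-1}$ through $x\mapsto(\sum_jx_j\omega^{jk})_{1\le k\le n-1}$. Then $R^g$ becomes the diagonal matrix with entries $\omega^{gk}$. We rescale these coordinates so as to put $W$ approximately in the isotropic position used by Forster \cite{For}.

Let $A$ be the $(n-1)\times r$ matrix whose columns are the images of a rational basis of $W$. Choose a set $B$ of $r$ rows with non-zero minor. For $h\in\Z_n\setminus\{0\}$, the Galois automorphism $\omega\mapsto\omega^h$ takes row $k$ to row $hk$. So the minors on all the sets $hB$ are non-zero. Each index lies in exactly $r$ of these $n-1$ sets, counted with multiplicity.

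For $y\in\R^{n-1}$ let $Y=\mathrm{diag}(e^{y_k/2})$. By the Cauchy--Binet formula there is $c_A>0$ such that
\[
\det(A^*Y^2A)\ge c_A\max_h\exp\Big(\sum_{k\in hB}y_k\Big)\ge c_A\exp\Big(\frac r{n-1}\sum_ky_k\Big).
\]
Thus the smooth function $\Psi(y)=\log\det(A^*Y^2A)-\frac r{n-1}\sum_ky_k$ is bounded below, and so $\inf_y|\nabla\Psi(y)|=0$.

Let $P_W$ and $P_U$ be the orthogonal projections onto $YW_\C$ and $YU_\C$. Differentiation gives $\partial_k\Psi=(P_W)_{kk}-r/(n-1)$. Since $R^g$ is unitary and commutes with $Y$, we have $\dim(U\cap R^gW)\le\tr(P_UR^gP_WR^{-g})$. Averaging over $g$ removes the off-diagonal entries of $R^gP_WR^{-g}$. Therefore
\[
\E\dim(U\cap R^gW)\le\sum_k(P_U)_{kk}(P_W)_{kk}\le\Big(\frac r{n-1}+|\nabla\Psi(y)|\Big)\dim U .
\]
Taking the infimum over $y$ proves \eqref{eq:cap}.
\end{proof}

\end{document}
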